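\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\newcommand{\tl}{\tau_{\mathrm{loc}}}
\DeclareMathOperator{\Bin}{Bin}

\title{The threshold for boundary rigidity\\ of sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that distances in an $n$-vertex graph $G$ can be measured only between $k$ prescribed vertices, and that the other vertices are never seen. We ask how large $k$ must be for $G$ to be, up to renaming the unseen vertices, the only graph on at most $n$ vertices with these distances. Nothing else is assumed about the competing graphs.

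We answer this for $G\sim G(n,p)$ with $(1+\varepsilon)\frac{\log n}{n}\le p\le n^{-1+o(1)}$. Uniqueness appears asymptotically as soon as adding or deleting any single edge would change a measured distance. We find this threshold up to a constant factor for every such $p$, and up to a factor $1+o(1)$ outside narrow windows. For $p=c\log n/n$ with $c>1$, it oscillates between $\sqrt n(\log n)^{3/2+o(1)}$ and $\sqrt n(\log n)^{5/2+o(1)}$. A constant factor below the threshold, the distances do not even reveal the number of edges.
\end{abstract}

\section{Introduction}

Reconstructing a graph from its distances is a basic model of network discovery. In the usual form of the problem, every vertex has a known name and can be an endpoint of a query. The applications seldom allow this: many routers neither send nor answer probes, and the ancestors in an evolutionary tree cannot be sequenced. One sees the distances between a few vertices and nothing else. When do these distances leave only one possibility for the whole graph?

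\paragraph{Boundary rigidity setup} All graphs are simple and unweighted. Let $G$ be a graph on $[n]=\{1,\dots,n\}$ and let $S\subseteq[n]$ be a set of \emph{terminals}. A \emph{realization} is a graph $H$ on at most $n$ vertices such that $S\subseteq V(H)$ and $d_H(s,t)=d_G(s,t)$ for all $s,t\in S$. We say that $S$ \emph{determines} $G$ if every realization is isomorphic to $G$ by a map fixing each terminal. Then $G$ is the unique graph of minimum order with these distances. Some bound on the order is needed, since pendant vertices can always be added. Economical realizations of metrics go back to Hakimi and Yau \cite{HY}; see \cite{CGGS} for their role in network tomography. The name boundary rigidity comes from geometry, and a planar version is studied in \cite{Has}.

There is an obvious necessary condition. Say that $S$ \emph{locally determines} $G$ if no graph obtained from $G$ by adding or deleting one edge is a realization. Let $\tau$ be the least $k$ such that $[k]$ determines $G$, and let $\tl$ be the least $k$ such that $[k]$ locally determines $G$. Clearly $\tl\le\tau$.

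\paragraph{Reconstruction of random graphs} When all vertices may be queried, bounded-degree graphs can be reconstructed with $n^{4/3+o(1)}$ queries \cite{BG}, improving on $\tilde O(n^{3/2})$ \cite{KMZ}. Mathieu and Zhou \cite{MZ} showed that $O(n\log^2n)$ queries suffice for random regular graphs. Krivelevich and Zhukovskii \cite{KZ} found the query complexity of $G(n,p)$ for constant diameter, outside windows in which the diameter changes. Our starting point is the work of Bastide \cite{Bas}, who obtained $O(\Delta^2n\log n)$ queries for average degrees $\Delta$ as small as $2000\log n$. He showed that most non-edges have many witnesses, and suggested studying more general distance profiles. In all these results the answers rule out every other graph, but every vertex takes part in the queries.

The closest work with unseen vertices is by Anandkumar, Hassidim and Kelner \cite{AHK}. Their model differs from ours: the graph is $G(n,c/n)$ and its edges carry delays. They recover it up to a sublinear edit distance from about $n^{5/6}$ terminals. They recover its minimal representation exactly from about $n^{11/12}$ terminals if second shortest paths are also measured. They also show that roughly $\sqrt n$ terminals are necessary. These are guarantees for particular estimators. We know of no published result on uniqueness for random graphs in this setting.

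\paragraph{Our contribution} We determine $\tau$ in the sparse regime on which \cite{Bas} focuses. Write $\Delta=np$. Let $r$ be the largest integer with $\Delta^{2r+1}\le5n\log\Delta$, and put $\lambda=\Delta^{2r+1}/n$. Define
\[
k^*=\frac{n}{\Delta^{r-1}}\log\frac{\Delta}{\Delta-\log n},
\qquad
\kappa=\frac n{\Delta^r}\min\Big\{\log n+e^{\lambda/2}\sqrt{\log n},\ \Delta\log n\Big\}.
\]
We write w.h.p.\ for ``with probability tending to $1$''.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$, let $(1+\varepsilon)\log n\le\Delta\le n^{o(1)}$, and let $G\sim G(n,p)$. Then w.h.p.
\begin{enumerate}[(i)]
\item $\tau=(1+o(1))\,\tl$;
\item $\tau=\Theta(\kappa)$, with constants depending only on $\varepsilon$;
\item $\tau=(1+o(1))\,k^*$, provided that $e^\lambda=o(\log n)$.
\end{enumerate}
\end{theorem}

The parameter $\lambda$ lies between $5\Delta^{-2}\log\Delta$ and $5\log\Delta$. Part (iii) covers every $\lambda\le1$, so on a logarithmic scale it misses a vanishing proportion of this interval. The number $k^*$ is the point at which every vertex comes within distance $r$ of a terminal. It equals $(1+o(1))n\log n/\Delta^r$ when $\Delta\gg\log n$. In the windows not covered by (iii) we do not compute the leading constant. However, when $e^\lambda/\log n\to\infty$, our proof gives the exact equality $\tau=\tl$ w.h.p.

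The lower bounds are contained in the next theorem. It also shows that knowing the distribution of $G$, and accepting a probability of error, saves at most a constant factor.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, under the assumptions of Theorem~\ref{thm:main}, w.h.p.\ $\tl\ge(1-o(1))k^*$ and $\tl>c\kappa$. Moreover, if $k\le c\kappa$, then any algorithm that is given $n$, $p$ and the distances within $[k]$ outputs $|E(G)|$ with probability $o(1)$.
\end{theorem}

Since $n/\Delta^r=\sqrt{n\Delta/\lambda}$, and $\log n/\log\Delta$ tends to infinity in vanishing steps when $\Delta=c\log n$, part (ii) has the following consequence.

\begin{corollary}
Let $p=c\log n/n$ with $c>1$ fixed. Then w.h.p.\ $\tau=\sqrt n\,(\log n)^{\gamma_n+o(1)}$, where $(\gamma_n)$ is a deterministic sequence whose set of limit points is $[3/2,5/2]$.
\end{corollary}

The main step towards Theorem~\ref{thm:main} is a Helly property: a large set of terminals with pairwise distances at most $2r$ lies in one ball of radius $r$. A statement of the same kind is known for cliques of random intersection graphs \cite{NRS}. Here the shortest paths may overlap in complicated ways, and their length is within a constant of the diameter, so local tree-likeness does not apply. We control the overlaps by a closure argument in the spirit of Shelah and Spencer \cite{SS}. A weighting argument then shows that every realization must spend one vertex on each vertex of $G$. To recover the edges, we extend the witnesses of \cite{Bas} to pairs of terminals. The lower bound adapts the idea of disguised items from group testing \cite{Ald}. We do not address running time.

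\section{Preliminaries}

We write $d$ for the distance in $G$. The sets $N^j(v)$ and $B_j(v)$ consist of the vertices at distance exactly $j$ and at most $j$ from $v$, and similarly for a set in place of $v$. The graphs $G+uv$ and $G-uv$ are obtained by making $uv$ an edge and a non-edge. Logarithms are natural, $n$ is large, and implicit constants may depend on fixed parameters such as $\varepsilon$. The assumptions of Theorem~\ref{thm:main} are in force throughout. They give
\[
\Delta^r=n^{1/2-o(1)},\qquad r\to\infty,\qquad 2r\le\log n,\qquad
\rho:=\frac{\Delta^{2r}}n\le\frac{5\log\Delta}{\Delta}.
\]
Put $\zeta=\Delta^{-1/3}$ and $m^*=k^*\Delta^r/n$. Then $\Delta(1-e^{-m^*/\Delta})=\log n$ and $\log n\le m^*=O(\log n)$. Since $m^*/\Delta$ is bounded, for each fixed $\eta\in(0,1)$ there is $\eta'>0$ such that
\begin{equation}\label{eq:eta}
\Delta\big(1-e^{-(1+\eta/2)m^*/\Delta}\big)\ge(1+\eta')\log n,
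\quad
\Delta\big(1-e^{-(1-\eta)m^*/\Delta}\big)\le(1-\eta')\log n .
\end{equation}

\subsection{A Simple Coupling}

The law of $G$ is invariant under relabelling, so we may add the terminals in a uniformly random order. Give the vertices independent uniform marks in $[0,1]$, independent of $G$, and order them by mark. Let $S(m)$ be the set of vertices with mark at most $m/\Delta^r$. It is an initial segment of the order, and for $\log n\le m\le\Delta^3$ its size is w.h.p.\ $(1+o(1))mn/\Delta^r$. A typical ball of radius $r$ contains about $m$ of its vertices. We prove the upper bounds for these sets.

\subsection{Tools}

We use Harris's inequality: in a product space, decreasing events are positively correlated with each other and negatively correlated with increasing events. For this and the next lemma, see \cite[Chapter 2]{JLR}.

\begin{lemma}[Chernoff's bound]\label{lem:chernoff}
Let $Z$ be a sum of independent variables with values in $[0,M]$, and let $\Ex Z\le\mu$. Then $\Pr(Z\ge x)\le(e\mu/x)^{x/M}$ for $x>0$. If $M=1$ and $0<\delta\le1$, then $\Pr(|Z-\Ex Z|\ge\delta\mu)\le2e^{-\delta^2\mu/3}$.
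\end{lemma}

The next two lemmas are of a standard kind.

\begin{lemma}\label{lem:balls}
There is $a=a(\varepsilon)>0$ such that w.h.p., for all $v$ and all $j\ge1$, we have $2a\Delta\le\deg v\le4\Delta$ and
\[
\min\big\{(1-\zeta)\deg(v)\Delta^{j-1},\ n/\sqrt\Delta\big\}\le|B_j(v)|\le(1+\zeta)\deg(v)\Delta^{j-1}.
\]
In particular $|B_j(v)|\le5\Delta^j$ for all $j\ge0$, and $|N^j(v)|=(1+o(1))\deg(v)\Delta^{j-1}\ge a\Delta^j$ for $1\le j\le r+2$. Moreover, if $j\in\{r,r+1\}$ and $\Delta^{2j+1}/n\to\infty$, then w.h.p.\ $G$ has diameter at most $2j+2$.
\end{lemma}

\begin{proof}
We have $\Pr(\deg v\ge4\Delta)\le(e/4)^{4\Delta}=o(1/n)$. For small $a$,
\[
\Pr(\deg v\le2a\Delta)\le a^{-2a\Delta}\,\Ex[a^{\deg v}]\le a^{-2a\Delta}e^{-(1-a)(n-1)p}=o(1/n).
\]
Reveal the spheres around $v$ one at a time. Given $B_j(v)$, the size of $N^{j+1}(v)$ is binomial with mean $(n-|B_j(v)|)(1-(1-p)^{|N^j(v)|})$. This mean lies between $(1-2p|B_j(v)|)\Delta|N^j(v)|$ and $\Delta|N^j(v)|$. While $|N^j(v)|\le5\Delta^j$, the size is within $10\Delta^{1+j/2}$ of its mean with probability $1-O(n^{-6})$. These deviations add up to a relative error $O(\Delta^{-1/2})=o(\zeta)$, which gives the upper bound. The factors $1-2p|B_j(v)|$ also cost $O(\Delta^{-1/2})$ in total before the first $j$ with $\Delta|N^j(v)|\ge2n/\sqrt\Delta$. For that $j$ we get $|B_{j+1}(v)|\ge n/\sqrt\Delta$. This gives the lower bound.

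For the diameter, reveal $B_j(u)$ and $B_{j+1}(v)$. If they are disjoint, the pairs between their outer spheres are unrevealed. If these spheres have the sizes above, no such pair is an edge with probability at most $\exp(-a^2\Delta^{2j+2}/n)=n^{-\omega(1)}$.
\end{proof}

For a graph $F$ define
\[
\phi(F)=2r\big(|E(F)|-|V(F)|\big)-1.01\,|E(F)|.
\]
Suppose that a path $P$ has both ends in $F$ and has $\ell\ge1$ edges outside $F$. Then it has at most $\ell-1$ vertices outside $F$, so
\begin{equation}\label{eq:gain}
\phi(F\cup P)\ge\phi(F)+2r-1.01\,\ell .
\end{equation}

\begin{lemma}\label{lem:sparse}
W.h.p.\ every subgraph $F$ of $G$ with at most $n^{0.001}$ vertices has $\phi(F)\le0$, and any two vertices are joined by at most $2^9$ paths of length at most $1.6r$.
\end{lemma}

\begin{proof}
The expected number of subgraphs with $i\le n^{0.001}$ vertices and $f>i$ edges is at most $(en/i)^i(eip)^f\le(e^2\Delta)^f(i/n)^{f-i}$. If $\phi>0$, then $f-i>1.01f/(2r)$. As $n\ge\Delta^{2r}$, the expectation is then at most $(e^2\Delta^{-0.008})^f$. The sum over all $i<f$ is $o(1)$.

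Now start from two vertices, so that $\phi=-4r$. Keep adding paths of length at most $1.6r$ between them that bring a new edge. By \eqref{eq:gain}, each raises $\phi$ by at least $0.38r$, so there are at most ten steps. The union of all these paths thus has at most $16r$ edges. Since $\phi\le0$, its cycle space has dimension at most $9$. The symmetric differences of the paths with a fixed one are distinct elements of that space.
\end{proof}

The next lemma bounds distance profiles. We say that $w$ \emph{screens} $t$ from $s$ if every $s$--$t$ path of length at most $2r$ contains $w$.

\begin{lemma}\label{lem:profile}
W.h.p.\ the following holds for all vertices $s,w$, all $1\le h\le j\le2r$ and all $\ell\le2r$. The number of vertices of $B_j(w)$ joined to $s$ by a path of length at most $\ell$ that avoids $B_{h-1}(w)$ is
\[
O\big(\Delta^{j+\ell+1/2}/n+\Delta^{j-h+1}/\log\Delta\big).
\]
In particular:
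\begin{enumerate}[(a)]
\item $w$ screens all but $o(\Delta^j)$ vertices of $N^j(w)$ from $s$;
\item if $d(s,w)\ge3h$, then $|B_j(s)\cap B_j(w)|=O(\Delta^{2j+1/2}/n+\Delta^{j-h+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reveal $B=B_{h-1}(w)$ and then the graph $G-B$. We may assume that $s\notin B$. We may also assume that $B$ and all balls of $G-B$ obey the bound $|B_i|\le5\Delta^i$, as otherwise Lemma~\ref{lem:balls} fails. For $z\notin B$, let $g(z)$ count the vertices that are, in $G-B$, within distance $\ell$ of $s$ and within distance $j-h$ of $z$. Then $g(z)\le M:=5\Delta^{j-h}$ and $\sum_zg(z)\le25\Delta^{\ell+j-h}$.

The number to be bounded is at most $Z=\sum_{z\in N^h(w)}g(z)$. Each $z\notin B$ joins $N^h(w)$ independently with probability at most $5\Delta^h/n$, so $\Ex Z\le\mu:=125\Delta^{j+\ell}/n$. By Lemma~\ref{lem:chernoff},
\[
\Pr\big(Z\ge\sqrt\Delta\,\mu+10M\Delta/\log\Delta\big)\le(e/\sqrt\Delta)^{10\Delta/\log\Delta}\le n^{-4},
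\]
and a union bound applies. For (a), take $h=1$ and $\ell=2r$, and use $\rho\sqrt\Delta=o(1)$. For (b), take $\ell=j$, and note that a path of length at most $j$ from $s$ that meets $B_{h-1}(w)$ ends in $B_{j-h}(w)$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\log n\le m\le\Delta^3$. W.h.p., uniformly over all vertices $s,w$, each of the following sets contains $o(m)$ vertices of $S(m)$:
\begin{enumerate}[(a)]
\item $B_{r-1}(w)$, together with the vertices of $N^r(w)$ that $w$ does not screen from $s$;
\item the neighbours of those vertices of $N^{r-1}(w)$ that $w$ does not screen from $s$;
\item the vertices of $N^r(w)$ of degree greater than $(1+\zeta)\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two sets have size $o(\Delta^r)$ by Lemmas~\ref{lem:balls} and~\ref{lem:profile}. For the third, each vertex of $N^r(w)$ has at most $2^9$ neighbours in $B_r(w)$, by Lemma~\ref{lem:sparse}. Given $B_r(w)$, the numbers of their neighbours outside $B_r(w)$ are independent, and each exceeds $(1+\zeta/2)\Delta$ with probability $o(1)$. By Lemma~\ref{lem:chernoff}, w.h.p.\ this set also has size $o(\Delta^r)$ for every $w$.

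So all these sets have size at most $\theta\Delta^r$ for some $\theta=o(1)$. By Lemma~\ref{lem:chernoff}, such a set contains at least $m/\sqrt{\log(1/\theta)}$ vertices of $S(m)$ with probability $n^{-\omega(1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Fix $\eta\in(0,1)$, and put $m_0=(1+\eta)m^*$ and $S_0=S(m_0)$. We show that $S_0$ already forces the vertices of every realization. The edges are then forced by witnesses, in the following sense.

\begin{definition}
Let $u\ne v$ be vertices, adjacent or not. A pair $s,t$ of terminals is a \emph{witness} of $uv$ if $d_{G+uv}(s,t)<d_{G-uv}(s,t)$. The witness is \emph{short} if also $d_{G+uv}(s,t)\le2r+1$.
\end{definition}

Thus $S$ locally determines $G$ exactly when it contains a witness of every pair. We begin with the Helly property.

\begin{lemma}[Main Lemma]\label{lem:helly}
Fix $\beta\in(0,1)$. W.h.p.\ every set of at least $\beta\log n$ vertices of $S_0$ with pairwise distances at most $2r$ is contained in a ball of radius $r$.
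\end{lemma}

\begin{proof}
We assume the conclusions of Lemmas~\ref{lem:balls}--\ref{lem:sample}, with $m=m_0$. We also assume that each ball of radius $0.9r$ contains at most $30$ vertices of $S_0$. This fails with probability at most $n(5m_0\Delta^{-0.1r})^{30}=o(1)$.

Let $K_0$ be a set as in the statement. Greedily choose $K\subseteq K_0$ of size $q=\lfloor\beta\log n/30\rfloor$ with pairwise distances greater than $0.9r$. For each pair in $K$ fix one shortest path, and call these paths the \emph{geodesics}. A geodesic is \emph{private} if one of its edges lies on no other geodesic. We use three claims.

\begin{claim}\label{cl:private}
W.h.p., for every choice of $K$ and of the geodesics, fewer than $q^2/5$ geodesics are private.
\end{claim}

\begin{claim}\label{cl:closure}
The geodesics that are not private lie in a subgraph with $O(rq)$ vertices.
\end{claim}

\begin{claim}\label{cl:ball}
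If at least $q^2/4$ geodesics lie in a subgraph with $O(rq)$ vertices, then some ball of radius $r$ contains $\Omega(q)$ vertices of $K$.
\end{claim}

Together, the claims give a ball $B_r(z)$ containing $\Omega(\log n)$ vertices of $K$. Suppose that $s\in K_0\setminus B_r(z)$. A vertex of $N^r(z)$ that $z$ screens from $s$ is at distance greater than $2r$ from $s$, so it is not in $K$. By Lemma~\ref{lem:sample}(a), $|K\cap B_r(z)|=o(\log n)$, a contradiction. Hence $K_0\subseteq B_r(z)$. It remains to prove the claims.

\begin{proof}[Proof of Claim~\ref{cl:private}]
Fix a set $K$ of $q$ vertices and $\lceil q^2/5\rceil$ pairs in it, listed in lexicographic order. Suppose that their geodesics are private, and add them one at a time to the edgeless graph on $K$. This gives a strictly increasing chain of subgraphs of $G$, each with at most $q^2r\le\Delta^3$ vertices and maximum degree at most $4\Delta$. We bound the expected number of such chains one step at a time.

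Let $F$ be the current graph and $s,t$ the next pair. The new edges form $i\ge1$ \emph{ears}, that is, paths with their ends in $F$ and their other vertices outside $F$. The ears have total length at most $2r$. The ears of length $\ell$ with prescribed ends contribute a factor at most $n^{\ell-1}p^\ell=\Delta^\ell/n$ to the expectation.

If $i=1$, the ends $y,y'$ of the ear satisfy $d_F(s,y)+\ell+d_F(y',t)\le2r$. This case contributes at most
\[
2\rho\sum_{y\in V(F)}\Delta^{-d_F(s,y)}\sum_{y'\in V(F)}\Delta^{-d_F(t,y')}\le2\cdot22^2\rho,
\]
since each sum is at most $1+4+16+|V(F)|\Delta^{-3}$. The cases $i\ge2$ contribute at most $\Delta^{2r}\sum_{i\ge2}(2r\Delta^6/n)^i=o(\rho)$. Summing over $K$ and the sets of pairs, the expected number of chains is at most
\[
n^q\,2^{q^2}(1000\rho)^{q^2/5}.
\]
This is $o(1)$, because $\log n=O(q)$ and $\rho\to0$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:closure}]
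Start with the edgeless graph $F$ on $K$, which has $\phi(F)=-2rq$. While some subgraph $J$ of $G$ with at most $4r$ vertices satisfies $\phi(F\cup J)\ge\phi(F)+r/20$, replace $F$ by $F\cup J$. By Lemma~\ref{lem:sparse} this stops after at most $40q$ steps. The final graph $F$ has $O(rq)$ vertices.

Suppose that a geodesic $P$ is not private and is not contained in $F$. We could not add $P$, so by \eqref{eq:gain} it has more than $1.9r$ edges outside $F$. Let $z$ split $P$ into two halves of length at most $r$. Since $P$ is not private, $z$ lies on another geodesic $P'$.

Adding $P'$ to $F$ lowers $\phi$ by at most $0.02r$. If a half of $P$ were not contained in $F\cup P'$, adding it next would raise $\phi$ by at least $0.99r$, and the process would not have stopped. So $P\subseteq F\cup P'$, and $P$ and $P'$ share more than $1.9r$ edges. They therefore share two vertices at distance greater than $1.9r$. On each of the two paths, these vertices are within $0.1r$ of opposite ends. Each end of $P$ is thus within $0.2r$ of an end of $P'$. By the choice of $K$, the two geodesics have the same ends, a contradiction.
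\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:ball}]
Say that $(s,z)\in K\times V(G)$ \emph{serves} the pair $\{s,t\}\subseteq K$ if $d(z,t)\le r$. It is enough to find $O(q)$ pairs $(s,z)$ that together serve $\Omega(q^2)$ pairs. One of them then serves $\Omega(q)$ pairs, and $B_r(z)$ is the required ball.

Let $F$ be the given subgraph. At most $30|V(F)|=O(rq)$ pairs $(s,y)\in K\times V(F)$ have $d(s,y)\le0.9r$. So for some integer $i\in[0.8r,0.9r]$ the set
\[
\mathcal A=\{(s,y)\in K\times V(F):d(s,y)=i\}
\]
has size $O(q)$. A geodesic in $F$ with ends $s,t$ contains vertices $y,y'$ with $(s,y),(t,y')\in\mathcal A$. If its length is at most $1.8r$, then $(s,y)$ serves $\{s,t\}$. We may therefore assume that at least $q^2/8$ geodesics in $F$ are longer than $1.8r$. For each of them $d(y,y')\le0.4r$, and both $y$ and $y'$ are within $1.2r$ of both ends.

Join $(s,y)$ to $(t,y')$ for each such geodesic. This gives a simple graph on $\mathcal A$ with at least $q^2/8$ edges. By Cauchy--Schwarz, its squared degrees sum to $\Omega(q^3)$. Hence some node $(s_0,w)$ has neighbours whose degrees sum to $\Omega(q^2)$. It follows that $\Omega(q^2)$ geodesics $P$ contain a vertex $y$ that is within $0.4r$ of $w$ and within $1.2r$ of both ends of $P$.

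Take such a geodesic $P$. Follow a shortest path from $w$ to $y$ until it first meets $P$, say at $x$. Name the ends $s,t$ of $P$ so that $d(s,x)\ge d(t,x)$, and continue along $P$ to $s$. This gives a path $Q$ between $s$ and $w$ of length at most
\[
d(w,x)+d(x,y)+d(y,s)\le1.6r .
\]
Let $z$ be the vertex $r$ steps from $s$ along $Q$, or let $z=w$ if $Q$ is shorter than $r$. If $d(s,x)\ge r$, then $z$ lies on $P$ and $d(z,t)\le r$. Otherwise $d(z,t)\le(r-d(s,x))+d(x,t)\le r$. So $(s,z)$ serves $\{s,t\}$. The pair $(s,z)$ is determined by $Q$, and by Lemma~\ref{lem:sparse} there are at most $2^9q$ choices for $Q$.
\end{proof}

This completes the proof of the Main Lemma.
\end{proof}

Write $C_v=S_0\cap N^r(v)$. The value of $m^*$ is chosen so that all these sets are large.

\begin{lemma}\label{lem:dom}
There is $\alpha=\alpha(\varepsilon,\eta)\in(0,1)$ such that w.h.p.\ $|C_v|\ge\alpha m_0$ for every $v$.
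\end{lemma}

\begin{proof}
Let $\theta=\eta/5$. If $G$ satisfies Lemma~\ref{lem:balls}, then
\[
\Ex\big[\theta^{|C_v|}\mid G\big]\le e^{-(1-\theta)|N^r(v)|m_0/\Delta^r}\le e^{-(1+\eta/2)\deg(v)m^*/\Delta}.
\]
The degree of $v$ is binomial, so by \eqref{eq:eta} the last expression has mean at most $n^{-1-\eta'+o(1)}$. By Markov's inequality, the probability that Lemma~\ref{lem:balls} holds and $|C_v|<\alpha m_0$ is at most $\theta^{-\alpha m_0}n^{-1-\eta'+o(1)}$. This is $o(1/n)$ for small $\alpha$.
\end{proof}

We can now pass from local to global uniqueness.

\begin{lemma}\label{lem:global}
W.h.p.\ every set $S\supseteq S_0$ that contains a witness of each edge and a short witness of each non-edge determines $G$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:sample} with $m=m_0$, of Lemma~\ref{lem:dom}, and of Lemma~\ref{lem:helly} with $\beta=\alpha/2$. Let $H$ be a realization.

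\emph{Vertices.} Let $\Pi_v$ be the set of pairs $\{s,t\}\subseteq C_v$ such that $v$ screens $t$ from $s$. Each $s\in C_v$ lies in $|C_v|-o(m_0)$ of these pairs, so $|\Pi_v|\ge\alpha^2m_0^2/3$. A pair in $\Pi_v$ has $d(s,t)=2r$ and $B_r(s)\cap B_r(t)=\{v\}$. In particular, the sets $\Pi_v$ are disjoint. Give each pair in $\Pi_v$ the weight $1/|\Pi_v|$, so that the total weight is $n$.

For $x\in V(H)$, let $K_x=\{s\in S_0:d_H(s,x)\le r\}$. Every weighted pair lies in some $K_x$: take the midpoint of a shortest path in $H$. If $|K_x|<\alpha m_0/2$, the pairs in $K_x$ have total weight at most $3/8$. Otherwise the Main Lemma gives $K_x\subseteq B_r(v)$ for some $v$, because the distances within $K_x$ are at most $2r$. All weighted pairs in $K_x$ then belong to $\Pi_v$, so their total weight is at most $1$.

As $H$ has at most $n$ vertices, it has exactly $n$, and every $K_x$ carries weight exactly $1$. So there is a bijection $v\mapsto x_v$ from $V(G)$ to $V(H)$ such that $K_{x_v}$ contains all pairs of $\Pi_v$. In particular, $C_v\subseteq K_{x_v}$.

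\emph{Distances to terminals.} Let $s\in S$ and $v\in V(G)$. Choose $t\in C_v$ that $v$ screens from $s$. Then
\begin{equation}\label{eq:low}
d_H(s,x_v)\ge d(s,t)-r\ge\min\{d(s,v),\,r+1\}.
\end{equation}
Suppose that $j=d(s,v)\le r$, so that $d(s,t)=j+r$. Let $x_w$ be the vertex $j$ steps from $s$ on a shortest $s$--$t$ path of $H$. By \eqref{eq:low}, $d(s,w)\le j$ and $d(t,w)\le r$. So $w$ is $j$ steps from $s$ on a shortest $s$--$t$ path of $G$. This path contains $v$, and hence $w=v$. Thus $d_H(s,x_v)=j$. The case $j=0$ gives $x_s=s$. Identifying $x_v$ with $v$, we have shown that
\begin{equation}\label{eq:agree}
\min\{d_H(s,v),r+1\}=\min\{d(s,v),r+1\}\qquad(s\in S,\ v\in V(G)).
\end{equation}

\emph{Edges.} Suppose that $uv\in E(H)\setminus E(G)$. A short witness, suitably ordered, satisfies
\[
d(s,u)+1+d(v,t)<d(s,t)\qquad\text{and}\qquad d(s,u)+d(v,t)\le2r .
\]
If $d(s,u)=d(v,t)=r$, then \eqref{eq:agree} gives $d_H(s,t)\le2r+1<d(s,t)$, which is impossible. Otherwise we may assume that $d(s,u)<r$. Then $d_H(s,v)\le d(s,u)+1\le r$, so $d(s,v)\le d(s,u)+1$ by \eqref{eq:agree}. This contradicts the first inequality. Hence $H\subseteq G$. Finally, if $H\subseteq G-uv$ for an edge $uv$ of $G$, then a witness of $uv$ has $d_H(s,t)>d(s,t)$. So $H=G$.
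\end{proof}

It remains to find the witnesses. There are about $m^2$ candidates for each pair $uv$, and each succeeds with probability about $e^{-\lambda}$.

\begin{lemma}\label{lem:witness}
For every $\alpha>0$ there is $C$ with the following property. Let $\log n\le m\le\Delta^3$ and $m^2e^{-\lambda}\ge C\log n$. Suppose that w.h.p.\ $|S(m)\cap N^r(v)|\ge\alpha m$ for all $v$. Then w.h.p.\ $S(m)$ contains a short witness of every pair.
\end{lemma}

\begin{proof}
Write $S=S(m)$ and fix $u\ne v$. Put
\[
I=B_{r-1}(\{u,v\}),\quad X=(S\cap N^r(u))\setminus B_r(v),\quad Y=(S\cap N^r(v))\setminus B_r(u).
\]
Both $X$ and $Y$ lie in $R=N^r(\{u,v\})$. Call a terminal in $R$ \emph{crowded} if it is within distance $r$ of another terminal in $R$.

We first show that few terminals are crowded. Fix $G$ satisfying Lemmas~\ref{lem:balls} and~\ref{lem:profile}, and join two vertices of $R$ when their distance is at most $r$. This graph has at most $10\Delta^r$ vertices. By Lemma~\ref{lem:profile}(b) with $j=r$ and $h=\lfloor r/3\rfloor$, its degrees are at most $\Delta^rn^{-1/7}$. The probability that $S$ spans a matching or a star with $25$ edges in it is at most
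\[
(5m^2n^{-1/7})^{25}+10m(mn^{-1/7})^{25}\le n^{-3}.
\]
So w.h.p., for all $u,v$, at most $L=1200$ terminals are crowded.

For $s\in X$, let $D_s$ be the ball of radius $2r$ around $s$ in $(G-uv)-Y$. Call $(s,t)\in X\times Y$ \emph{open} if $t$ has no neighbour in $D_s$. For an open pair, any $s$--$t$ path of length at most $2r+1$ in $G-uv$ has an inner vertex in $Y$, and this makes $s$ or $t$ crowded. So an open pair with no crowded vertex is a short witness of $uv$. It suffices to find $L+1$ disjoint open pairs.

Reveal $S$. Then reveal all pairs meeting $I$, by breadth-first search from $\{u,v\}$. This determines $X$ and $Y$. Then reveal all pairs disjoint from $Y$. This determines the sets $D_s$, and leaves the pairs between $Y$ and $V(G)\setminus(I\cup Y)$ unrevealed. Call $(s,t)$ \emph{blocked} if $t$ has a neighbour in $D_s\cap I$. We claim that w.h.p., for all $u,v$, there is $X'\subseteq X$ of size at least $\alpha m/2$ such that:
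\begin{enumerate}[(1)]
\item $p|D_s|\le\lambda+o(1)$ for all $s\in X'$;
\item $p|D_s\cap D_{s'}|=o(1)$ for all distinct $s,s'\in X'$;
\item at least $\alpha m/2$ vertices $t\in Y$ are blocked with at most half of $X'$.
\end{enumerate}
Indeed, take the uncrowded terminals of $N^r(u)$ that have degree at most $(1+\zeta)\Delta$ and that $u$ screens from $v$. They lie in $X$. By Lemma~\ref{lem:sample} there are at least $\alpha m-o(m)$ of them, and likewise $|Y|\ge\alpha m-o(m)$. Lemma~\ref{lem:balls} gives (1), since $\lambda\zeta=o(1)$. Lemma~\ref{lem:profile}(b) with $j=2r$ and $h=2$ gives $p|D_s\cap D_{s'}|=O(\lambda\rho\sqrt\Delta+\lambda/\Delta)$, and hence (2). For (3), note that $d_{G-uv}(s,v)\ge r+2$ for $s\in X'$. A path of length at most $2r$ in $G-uv$ from $s$ to $N^{r-1}(v)$ therefore avoids $v$. The neighbours in $I$ of a vertex of $Y$ all lie in $N^{r-1}(v)$. By Lemma~\ref{lem:sample}(b), each $s\in X'$ is blocked with only $o(m)$ vertices of $Y$, and (3) follows.

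The existence of such a set $X'$ depends only on the revealed information. Condition on this information, suppose that $X'$ exists, and fix one. Process $T=\lceil\alpha m/2\rceil$ vertices $t$ from (3) in turn. Reveal the remaining pairs from $t$ to $V(G)\setminus Y$, and try to match $t$ to an unmatched $s\in X'$ with $(s,t)$ open.

While there are at most $L$ matches, at least $\alpha m/5$ vertices $s\in X'$ are unmatched and not blocked with $t$. For these $s$, let $A_s$ be the event that $t$ has no neighbour in $D_s\setminus I$. By (1) and (2),
\[
\Pr(A_s)\ge e^{-\lambda-o(1)},\qquad\Pr(A_s\cap A_{s'})\le(1+o(1))\Pr(A_s)\Pr(A_{s'})\quad(s\ne s').
\]
Put $\nu=\alpha me^{-\lambda}/6$. By the second moment inequality, $t$ is matched with conditional probability at least $\pi=1/(1+o(1)+1/\nu)$. So we end with at most $L$ matches with probability at most $T^L(1-\pi)^{T-L}$.

Let $A$ be a large constant depending on $\alpha$. If $\nu\ge A$, then $(1-\pi)^{T-L}\le(2/A)^{\alpha m/3}\le n^{-3}$. If $\nu<A$, then $\pi\ge\nu/(3A)$, so
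\[
(1-\pi)^{T-L}\le\exp\big(-\alpha^2m^2e^{-\lambda}/(54A)\big)\le n^{-3}
\]
for large $C$. Since $T^L=n^{o(1)}$, a union bound over $u,v$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds follow from $\tau\ge\tl$ and Theorem~\ref{thm:lower}, which is proved in the next section. When we distinguish cases, we treat the values of $n$ in each case separately.

Suppose that $e^\lambda=o(\log n)$. By Lemmas~\ref{lem:dom} and~\ref{lem:witness}, w.h.p.\ $S_0$ contains a short witness of every pair. Lemma~\ref{lem:global} gives $\tau\le|S_0|=(1+\eta+o(1))k^*$. As $\eta$ is arbitrary, this proves (iii), and also (i) in this case.

For the rest of (i) we may assume that $\lambda\ge\frac12\log\log n$. By Lemma~\ref{lem:balls}, w.h.p.\ the diameter is at most $2r+2$, so every witness of a non-edge is short. Lemma~\ref{lem:global} gives
\[
\tau\le\max\{\tl,\ (1+\eta+o(1))k^*\}.
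\]
Since $\tl\ge(1-o(1))k^*$, part (i) follows. If $e^\lambda/\log n\to\infty$, then $\tl>c\kappa\gg k^*$, so in fact $\tau=\tl$.

For (ii), take $\eta=1/2$ and $m=C\kappa\Delta^r/n$ for a large constant $C$, so that $S(m)\supseteq S_0$. By Lemma~\ref{lem:global}, it suffices to show that w.h.p.\ $S(m)$ contains a short witness of every pair.

Suppose first that $m=C(\log n+e^{\lambda/2}\sqrt{\log n})$. Then $m\le C\Delta\log n\le\Delta^3$ and $m^2e^{-\lambda}\ge C^2\log n$. By Lemmas~\ref{lem:chernoff} and~\ref{lem:balls}, w.h.p.\ every $N^r(v)$ contains at least $am/2$ terminals. So Lemma~\ref{lem:witness} applies.

Otherwise $m=C\Delta\log n$. By Lemma~\ref{lem:profile}(a), every $w$ screens at least $a\Delta^{r-1}/2$ vertices of $N^{r-1}(w)$ from any given vertex. W.h.p.\ each of these $n^2$ sets contains a terminal. Given $u\ne v$, choose a terminal $s\in N^{r-1}(u)$ that $u$ screens from $v$. Then choose a terminal $t\in N^{r-1}(v)$ that $v$ screens from $s$. Any $s$--$t$ path of length at most $2r$ in $G$ visits $u$ and then $v$. Hence $d_{G-uv}(s,t)\ge2r$, whereas $d_{G+uv}(s,t)\le2r-1$.
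\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In this section $S=[k]$. We look for pairs of vertices that are far from the terminals, and whose presence could only duplicate paths that already exist.

\begin{lemma}\label{lem:free}
Fix $\xi,b>0$ with $b\le1-2\xi$. Let $k=n^{1/2+o(1)}$, and let $j\in\{r,r+1\}$ satisfy $\Delta^{2j+1}/n\to\infty$. Put $\mu=k\Delta^j/n$ and $\Lambda=\min\{\Delta^{2j+1}/n,\,5\log\Delta\}$, and suppose that
\[
\Delta\big(1-e^{-\mu/\Delta^2}\big)\le b\log n
\qquad\text{and}\qquad
\mu^2e^{-\Lambda}\le\frac{\xi\log n}{500}.
\]
Then one can adaptively reveal all pairs of $G$ outside a set $\mathcal P$, in such a way that w.h.p.\ $|\mathcal P|\ge n^{2-2b-3\xi}$ and the distances within $S$ do not depend on the pairs in $\mathcal P$.
\end{lemma}

\begin{proof}
Fix a set $W$ of $\lceil n^{1-\xi}\rceil$ non-terminals and let $G'=G-W$. Lemma~\ref{lem:balls} applies to $G'$ with $\varepsilon/2$ in place of $\varepsilon$. The change in the number of vertices alters its estimates by a factor $1+o(\zeta)$. In particular, w.h.p.\ $G'$ has diameter at most $2j+2$.

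Reveal all pairs meeting $B_{j-1}(S)$, and reveal $G'$. This determines $U=W\setminus B_{j-1}(S)$ and the sets $S\cap N^j(u)$ for $u\in U$, and reveals no pair inside $U$. Let $\mathcal P$ consist of the pairs $uv$ inside $U$ such that
\[
d_{G'}(s,t)\le2j+1\qquad\text{for all }s\in S\cap N^j(u),\ t\in S\cap N^j(v).
\]
Reveal all pairs outside $\mathcal P$. Whatever the pairs in $\mathcal P$ turn out to be, a path between terminals through an edge $uv\in\mathcal P$ has length at least $2j+1$. Equality requires its ends to lie in $N^j(u)$ and $N^j(v)$. In every case $G'$ contains a path with the same ends that is no longer. So the distances within $S$ do not depend on the pairs in $\mathcal P$.

To bound $|\mathcal P|$ we expose the graph in another order, starting with $G'$. Let $I$ be the set of vertices within distance $j-2$ of $S$ in $G'$.

\begin{claim}\label{cl:base}
W.h.p.\ $p|I|\le(b+o(1))\log n$, and at most $4k^2e^{-\Lambda}$ ordered pairs of terminals have $d_{G'}(s,t)>2j+1$.
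\end{claim}

We first deduce the lemma. Condition on $G'$ satisfying the claim and Lemma~\ref{lem:balls}. Let $W_0$ be the set of vertices of $W$ with no neighbour in $I$. Its size is binomial with mean at least $n^{1-\xi-b-o(1)}\ge n^{\xi-o(1)}$, and is w.h.p.\ asymptotic to its mean.

Call an ordered pair $(x,y)$ of vertices of $G'$ a \emph{conflict} if there are terminals $s,t$ with $d_{G'}(s,x)\le j-1$, $d_{G'}(t,y)\le j-1$ and $d_{G'}(s,t)>2j+1$. The number of conflicts is at most $100\Delta^{2j-2}k^2e^{-\Lambda}=100\mu^2e^{-\Lambda}/p^2$. Call a pair $uv$ inside $W_0$ \emph{quiet} if no conflict $(x,y)$ has $ux,vy\in E(G)$. Given $W_0$, Harris's inequality shows that each pair is quiet with probability
\[
\psi\ge\exp(-101\mu^2e^{-\Lambda})\ge n^{-\xi/4}.
\]
Disjoint pairs are independent, so the number of quiet pairs has variance at most $|W_0|^3$. Since $|W_0|\psi^2\to\infty$, w.h.p.\ there are at least $\psi|W_0|^2/4$ quiet pairs.

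Call $u\in W$ \emph{tainted} if some path of length at most $j$ from $u$ to $S$ contains another vertex of $W$. Unconditionally, this has probability at most $\sum_{i\le j}ik|W|n^{i-2}p^i=n^{-\xi+o(1)}$. By Markov's inequality its probability given $G'$, which is the same for all $u$, is w.h.p.\ at most $n^{-3\xi/4}$. Given $G'$, being tainted is an increasing event and belonging to $W_0$ is a decreasing one. By the inequalities of Harris and Markov, w.h.p.\ at most $n^{-\xi/2}|W_0|$ vertices of $W_0$ are tainted.

An untainted $u\in W_0$ lies in $U$, and each terminal of $N^j(u)$ is within distance $j-1$ in $G'$ of a neighbour of $u$. So every quiet pair of untainted vertices belongs to $\mathcal P$. Therefore w.h.p.
\[
|\mathcal P|\ge(\psi/4-n^{-\xi/2})|W_0|^2\ge n^{2-2b-3\xi}.
\]

\begin{proof}[Proof of Claim~\ref{cl:base}]
All degrees and balls in this proof are taken in $G'$. The degrees of the terminals w.h.p.\ sum to $(1+o(1))k\Delta$. So Lemma~\ref{lem:balls} gives $p|B_{j-3}(S)|\le(1+o(1))\mu/\Delta^2$, which is $O(1)$ by the first hypothesis. Given this ball, the size of $N^{j-2}(S)$ is binomial with mean at most $(1+o(1))n(1-e^{-\mu/\Delta^2})$. Lemma~\ref{lem:chernoff} gives the bound on $|I|$.

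A terminal has degree below $(1-\zeta)\Delta$ with probability $o(\Delta^{-5})$, so w.h.p.\ at most $ke^{-\Lambda}$ terminals do. By Lemma~\ref{lem:balls}, every other terminal $s$ has $|B_{2j}(s)|\ge M:=\lfloor(1-3\zeta)\Lambda/p\rfloor$. Run a breadth-first search from $s$, scanning one vertex at a time. If $|B_{2j}(s)|\ge M$, a terminal at distance greater than $2j+1$ is still undiscovered after $M$ scans. Each scan discovers each remaining terminal independently with probability $p$. So the number that survive $M$ scans is dominated by $\Bin(k,(1-p)^M)$, which has mean at most $(1+o(1))ke^{-\Lambda}$. As $ke^{-\Lambda}=n^{1/2+o(1)}$, w.h.p.\ this number is at most $3ke^{-\Lambda}$ for every $s$.
\end{proof}

This completes the proof of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Whenever Lemma~\ref{lem:free} applies, w.h.p.\ $\mathcal P$ is non-empty and its pairs have no witness, so $\tl>k$.

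First let $k=\lfloor(1-\eta)k^*\rfloor$ for a fixed $\eta\in(0,1)$, and take $j=r+1$. Then $\Lambda=5\log\Delta$ and $\mu\le(1-\eta)\Delta m^*=O(\Delta^2)$, so $\mu^2e^{-\Lambda}=o(1)$. By \eqref{eq:eta}, the lemma applies with $b=1-\eta'$ and $\xi=\eta'/2$. Hence w.h.p.\ $\tl\ge(1-o(1))k^*$.

Now let $k=\lfloor c\kappa\rfloor$ with $c=1/200$, and take $b=\xi=1/10$. If $e^\lambda\le\log n$, take $j=r+1$. Then $\mu\le2c\Delta\log n$, so $\Delta(1-e^{-\mu/\Delta^2})\le2c\log n$ and $\mu^2e^{-\Lambda}=o(1)$. If $e^\lambda>\log n$, take $j=r$. Then $\Lambda=\lambda\to\infty$, and the definition of $\kappa$ gives $\mu\le c\Delta\log n$ and $\mu^2e^{-\lambda}\le4c^2\log n$. In both cases the lemma applies. So w.h.p.\ $\tl>c\kappa$ and $|\mathcal P|\ge n^{3/2}$.

Finally, condition on the pairs outside $\mathcal P$. W.h.p.\ the distances within $[k]$ are then fixed, while $|E(G)|$ is a constant plus a $\Bin(|\mathcal P|,p)$ variable whose variance tends to infinity. Any guess of $|E(G)|$ is therefore correct with probability $o(1)$. Fewer terminals give no more information, so the same holds for all $k\le c\kappa$.
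\end{proof}

\end{document}
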